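\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.54cm,left=3cm,right=3cm,bottom=2.54cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\hinge}[1]{\left[#1\right]_+}

\begin{document}

\begin{center}
{\Large The optimal constrained risk inequality for general losses}\\[.3cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We find the best possible constrained risk inequality for every
non-decreasing loss. Given bounds on the risk of an estimator under $P_0$ and
on a R\'enyi divergence of $P_1$ from $P_0$, we determine exactly how small the
risk under $P_1$ can be. For the $\chi^2$-divergence, the result strictly
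improves the inequality of Duchi and Ruan whenever theirs is non-trivial, and
it has a closed form for broad classes of losses. It extends to two priors and
any finite collection of $f$-divergences. After optimization over the R\'enyi
order, the bound is also achievable for every pair of distributions and every
loss: the bound for $n$ observations is met, up to constant factors, with
$(2+\eta)n$ observations, and the number $2$ cannot be lowered.
\end{abstract}

\section{Introduction}

A constrained risk inequality says that an estimator which is very accurate
under one distribution $P_0$ must be inaccurate under a similar distribution
$P_1$. There are three things to ask of such an inequality. It should apply to
whichever loss one cares about. It should waste nothing, so that no stronger
conclusion follows from the same hypotheses. And in the model at hand, some
estimator should come close to it. In this paper we give an inequality with all
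three properties.

The first constrained risk inequality is due to Brown and Low~\cite{BL}, who
used squared error and the $\chi^2$-divergence to study super-efficiency and
adaptation. Cai, Low, and Zhao~\cite{CLZ} treat power losses by H\"older's
inequality, with a moment of the likelihood ratio matched to the power. Cai and
Low~\cite{CL} replace the two distributions by two priors, again for squared
error. The result for general losses is that of Duchi and Ruan~\cite{DR}. If the
loss is a convex non-decreasing function $\ell$ of the error, the two parameters
are at distance $d$, the $\chi^2$-divergence is $\rho-1$, and the risk under
$P_0$ is at most $\delta$, they show that the risk under $P_1$ is at least
\begin{equation}
\label{eqn:DR}
\hinge{\sqrt{2\ell(d/2)}-\sqrt{\rho\delta}}^2 .
\end{equation}
For non-convex losses their bound has $\ell(d/2)$ in place of $2\ell(d/2)$. They
point out that their constants need not be sharp. More than a constant can be
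lost: as $\delta\to0$ one expects a risk near $\ell(d)$, which can be of the
order of the square of~\eqref{eqn:DR}.

Exact answers are known for several neighboring questions. For testing, data
processing reduces the problem to two Bernoulli distributions; see~\cite{BVE,RGCSK}
for recent treatments with R\'enyi divergences. Two-point Bayes risks correspond
to $f$-divergences~\cite{RW}, and sharp comparisons among $f$-divergences reduce
to optimization over small sample spaces~\cite{HV,GSS}.
Nishiyama~\cite{N20,N21} minimizes divergences between distributions with given
means and variances, and identifies cases in which binary distributions are
extremal.

We replace~\eqref{eqn:DR} by the optimal bound, for every non-decreasing loss and
every R\'enyi order (Theorem~\ref{thm:main}). We describe the extremal
experiments, evaluate the bound in the main cases, and give the optimal bound
for two finitely supported priors (Theorem~\ref{thm:priors}). The lower bound
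uses the change of measure of~\cite{DR}, applied to a shifted loss. Its
optimality rests on convex duality, of the kind used for divergence minimization
under moment constraints~\cite{HT,SA} and in distributionally robust
optimization~\cite{DN}. We then show that for any fixed pair $P_0,P_1$, the bound
optimized over the order is achievable up to constants if the sample is a little
more than doubled (Theorem~\ref{thm:achieve}). That argument builds on a choice
of order made by Kazemi, Pensia, and Jog~\cite{KPJ} for binary testing.
Section~\ref{sec:examples} contains examples, and the longer proofs are in
Section~\ref{sec:proofs}.

\section{The constrained risk inequality}

An \emph{experiment} is a pair of distributions $P_0,P_1$ on a common sample
space, with densities $p_0,p_1$. They carry parameters
$\theta_0,\theta_1\in\R^p$ at distance $d=\|\theta_1-\theta_0\|>0$, where the
norm is arbitrary. For a non-decreasing $\ell:\R_+\to\R_+$, an estimator has
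risks
\[
R(\est,P_i)=\E_i\big[\ell(\|\est-\theta_i\|)\big],\qquad i=0,1.
\]
Subtracting $\ell(0)$ only shifts the risks, so we assume $\ell(0)=0$
throughout. For $0<q<\infty$, define the exponentiated R\'enyi divergence
\[
\rho_q(P_1\|P_0)=\Big(\int p_1^q\,p_0^{1-q}\Big)^{1/(q-1)},
\qquad
\rho_1(P_1\|P_0)=\exp\Big(\int p_1\log\frac{p_1}{p_0}\Big).
\]
It is multiplicative over independent observations, and $\rho_2=1+\chi^2$ is the
quantity in~\eqref{eqn:DR}. Set $s=1-1/q$, and let $u(x)=(x^s-1)/s$, with
$u(x)=\log x$ when $q=1$. Our bound is
\begin{equation}
\label{eqn:B}
B_q(\delta,\rho)=\sup_{a>0,\ \lambda\ge0}\ \inf_{0\le t\le d}
\left\{\ell(d-t)+\lambda\,u\!\left(\frac{\ell(t)+a}{\rho\,(\delta+a)}\right)\right\}.
\end{equation}

\begin{theorem}
\label{thm:main}
Let $\ell$ be non-decreasing, and let $q>0$, $\delta>0$, and $1<\rho<\infty$.
\begin{enumerate}
\item[(i)] If $\rho_q(P_1\|P_0)\le\rho$ and $R(\est,P_0)\le\delta$, then
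\[
R(\est,P_1)\ge B_q(\delta,\rho).
\]
\item[(ii)] The infimum of $R(\est,P_1)$ over all experiments and estimators
satisfying these two constraints equals $B_q(\delta,\rho)$.
\item[(iii)] If $\ell$ is continuous, the infimum is attained on a sample space
of three points. Two points do not always suffice, even for convex $\ell$.
\end{enumerate}
\end{theorem}

Every choice of $(a,\lambda)$ in~\eqref{eqn:B} gives a valid inequality. For
$q>1$ and $c\ge0$, taking $\lambda=cs(\rho(\delta+a))^s$ and letting $a\to0$
gives
\begin{equation}
\label{eqn:unshifted}
B_q(\delta,\rho)\ge\inf_{0\le t\le d}\{\ell(d-t)+c\,\ell(t)^s\}-c\,(\rho\delta)^s .
\end{equation}
In the other direction, the experiment $P_0=\Ber(1/\rho)$, $P_1=\Ber(1)$ has
$\rho_q=\rho$ for every $q$. Consider the estimator that reports $\theta_0$ on
seeing $0$, and moves a distance $t$ toward $\theta_1$ on seeing $1$. It shows
that
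\begin{equation}
\label{eqn:upper}
B_q(\delta,\rho)\le\ell(d-t)
\quad\text{whenever } 0\le t\le d \text{ and } \ell(t)\le\rho\delta .
\end{equation}

Three corollaries make the theorem explicit. The first compares it
with~\eqref{eqn:DR}.

\begin{corollary}
\label{cor:general}
Let $\Delta=\inf_{0\le t\le d}\{\ell(t)+\ell(d-t)\}$. If $\rho\delta<\Delta$, then
\[
B_2(\delta,\rho)\ \ge\ \Delta-\delta-\sqrt{(\rho-1)\,\delta\,(\Delta-\delta)}
\ >\ \big(\sqrt\Delta-\sqrt{\rho\delta}\big)^2 .
\]
The first inequality is an equality when $\Delta=\ell(d)$. This includes all
concave losses and the losses $\ell(t)=1\{t\ge K\}$ with $0<K\le d/2$.
\end{corollary}

\noindent
We have $\Delta=2\ell(d/2)$ for convex $\ell$, and $\Delta\ge\ell(d/2)$ in
general. Thus Theorem~\ref{thm:main} is strictly stronger than Theorem~1 and
Corollary~1 of~\cite{DR} whenever those bounds are positive. The gain is largest
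for rapidly growing losses.

\begin{corollary}
\label{cor:convex}
Let $q>1$. If $\ell$ is strictly increasing and $\ell^{1-1/q}$ is convex, then
\[
B_q(\delta,\rho)=\ell\Big(\hinge{d-\ell^{-1}(\rho\delta)}\Big).
\]
\end{corollary}

\noindent
For example, $\ell(t)=\cosh t-1$ has a convex square root. As $\delta\to0$, the
bound $B_2$ tends to $\cosh d-1$, which is of order $e^d$ for large $d$,
while~\eqref{eqn:DR} never exceeds $e^{d/2}$. For $\ell(t)=t^k$ and
$q=k/(k-1)$, the corollary gives the H\"older-type bound of~\cite{BL,CLZ} and
shows that it is optimal. The next result determines the exact range in which a
bound of that form holds.

\begin{corollary}
\label{cor:power}
Let $\ell(t)=t^k$ with $k>0$.
\begin{enumerate}
\item[(i)] For every $q>0$, the bound $B_q(\delta,\rho)$ is attained on a sample
space of two points.
\item[(ii)] Suppose $k>1$, $q>1$, and $\tau=(\rho\delta)^{1/k}/d<1$. Then
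$B_q(\delta,\rho)=(d-(\rho\delta)^{1/k})^k$ if and only if
\begin{equation}
\label{eqn:condition}
(1-\tau)^{k-1}\Big(1+\frac{\tau}{q-1}\Big)\le1 .
\end{equation}
\item[(iii)] If $k=2$, then
$B_{1/2}(\delta,\rho)=\big[d/\sqrt\rho-\sqrt\delta\,\big]_+^2$.
\end{enumerate}
\end{corollary}

\noindent
Part~(iii) can also be deduced from the sharp moment inequality of~\cite{N20}. We
give a direct proof.

Theorem~\ref{thm:main} has a version for composite hypotheses. Let $I$ and $J$
be disjoint finite sets with strictly positive priors $\pi_0$ and $\pi_1$. Each
$\omega\in I\cup J$ has a measurable loss $L_\omega:\mathcal A\to\R_+$ on an
action space $\mathcal A$, and we assume $\inf L_i=0$ for $i\in I$. An experiment
is now a family $(P_\omega)$. Write $\bar P_0,\bar P_1$ for its mixtures under
the two priors, and $\bar R_0,\bar R_1$ for the two average risks of an
estimator. Let $f=(f_1,\dots,f_m)$ be a vector of convex functions
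$(0,\infty)\to\R_+$ vanishing at $1$, and let $D_f(\bar P_1\|\bar P_0)$ be the
corresponding vector of $f$-divergences.

\begin{theorem}
\label{thm:priors}
Let $\delta>0$ and $D\in(0,\infty)^m$. Over all experiments and estimators with
$\bar R_0\le\delta$ and $D_f(\bar P_1\|\bar P_0)\le D$ coordinatewise, the
infimum of $\bar R_1$ equals
\begin{equation}
\label{eqn:dual}
\max_{\alpha\in\R^I,\ \mu\ge0,\ \nu\in\R_+^m}
\big\{\langle\pi_1,\beta\rangle-\langle\pi_0,\alpha\rangle-\mu\delta-\langle\nu,D\rangle\big\},
\end{equation}
where $\beta=\beta(\alpha,\mu,\nu)$ has coordinates
\[
\beta_j=\inf_{i\in I,\ v\in\mathcal A,\ r>0}
\left\{L_j(v)+\frac{\alpha_i+\mu L_i(v)+\langle\nu,f(r)\rangle}{r}\right\}.
\]
The infimum is unchanged if the sample space is restricted to
$|I|+|J|+m+1$ points.
\end{theorem}

\begin{remark}
Consider squared error for a real parameter with prior means $m_0,m_1$ and
standard deviation $v_0$ under $\pi_0$. Suppose that the mixtures have
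$\chi^2$-divergence at most $\chi^2$. Cai and Low~\cite[Theorem~2 and its
proof]{CL} obtain
$\bar R_1^{1/2}\ge|m_1-m_0|-\chi v_0-(1+\chi)\sqrt\delta$.
Whenever this is positive, \eqref{eqn:dual} is strictly better. To see this, let
$b$ and $w$ be the mean and standard deviation of $\est-\theta$ when $\theta$ is
drawn from $\pi_0$. By Cauchy--Schwarz, the means of $\est$ under the two
mixtures differ by at most $\chi(v_0+w)$. Since $b^2+w^2\le\delta$, every
feasible estimator satisfies
\[
\bar R_1^{1/2}\ge|m_1-m_0|-|b|-\chi(v_0+w)
\ge|m_1-m_0|-\chi v_0-\sqrt{(1+\chi^2)\delta}.
\]
\end{remark}

The optimality in these theorems refers to the most favorable experiment with a
given divergence. For a particular experiment, a bound based on $\rho_2$ may say
nothing, since $\rho_2$ can be infinite for distributions that are arbitrarily
close in total variation. The freedom to choose $q$ removes this defect.

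\begin{theorem}
\label{thm:achieve}
Let $\ell$ be non-decreasing, and let $P_0\ne P_1$ be distributions that are not
mutually singular. Let $n\ge1$, and suppose that $\delta,\varepsilon>0$ satisfy
\begin{equation}
\label{eqn:not-excluded}
\varepsilon\ge\sup_{0<q<1}B_q\big(\delta,\rho_q(P_1\|P_0)^n\big).
\end{equation}
Then for each integer $N>2n$ there is an estimator based on $N$ independent
observations with
\[
R(\est,P_0^N)\le\frac{5N}{N-2n}\,\delta
\qquad\text{and}\qquad
R(\est,P_1^N)\le\frac{5N}{N-2n}\,\varepsilon .
\]
For fixed $\eta>0$ and $N\le(2-\eta)n$, no constant factors make this conclusion
true in general, even if the supremum in~\eqref{eqn:not-excluded} is taken over
all $q>0$.
\end{theorem}

\noindent
In particular, any pair of risks that Theorem~\ref{thm:main} does not exclude for
$n$ observations is achieved within a factor of $15$ with $3n$ observations.

\section{Examples}
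\label{sec:examples}

We give three illustrations, which call for different orders $q$.

\subsection{Gaussian mean estimation}

Let $P_\theta=\mathsf N(\theta,1)$, so that
$\rho_q(P_\theta^n\|P_0^n)=\exp(qn\theta^2/2)$. Suppose that
$n\E_0[\est^2]\le\delta$. With $\theta=2/\sqrt n$,
Corollary~\ref{cor:power}(iii) gives
\[
n\E_\theta\big[(\est-\theta)^2\big]\ge\hinge{2e^{-1/2}-\sqrt\delta}^2 .
\]
The estimator is therefore worse than the sample mean at this $\theta$ whenever
$\delta\le0.045$. The best $\chi^2$ bound is
$\sup_{h>0}[h-e^{h^2/2}\sqrt\delta]_+^2$, by Corollary~\ref{cor:convex}. It
exceeds $1$ only if $\delta<\sup_{h>1}(h-1)^2e^{-h^2}<0.028$.

\subsection{Estimation of an endpoint}

Let $P_\theta$ be uniform on $[0,\theta]$, and let $\theta_1<\theta_0$. For $n$
observations, $\rho_q=\rho:=(\theta_0/\theta_1)^n$ for every $q$. For each loss
covered by Corollary~\ref{cor:convex}, our bound is attained in this model at
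every sample size. Indeed, put $t=\min\{d,\ell^{-1}(\rho\delta)\}$. The estimator
that reports $\theta_0-t$ if all observations are at most $\theta_1$, and
$\theta_0$ otherwise, has risks $\ell(t)/\rho\le\delta$ and $\ell(d-t)$.

If $\theta_1>\theta_0$, then $\rho_2=\infty$ and~\eqref{eqn:DR} is vacuous.
Corollary~\ref{cor:power}(iii) still bounds the mean squared error at $\theta_1$
from below by $[d(\theta_0/\theta_1)^{n/2}-\sqrt\delta]_+^2$.

\subsection{Super-efficiency in nonparametric models}

Consider a real functional $\theta(\cdot)$ and a path $\{P_h\}$ through $P_0$
such that
\begin{equation}
\label{eqn:regular}
\log\rho_q(P_h\|P_0)=\frac{qh^2}{2}+o(h^2)
\quad\text{as } h\to0,\text{ for each } q\in(1,2].
\end{equation}
The Gaussian location family is one such path. So are the tilts used
in~\cite{DR} and~\cite[Example~25.16]{vdV}, namely
$dP_h\propto\phi(hg)\,dP_0$ with $\phi(x)=2/(1+e^{-2x})$, $\E_0[g]=0$, and
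$\E_0[g^2]=1$. For these, the normalizing constant is $1+O(h^2)$. Hence the
likelihood ratio $r_h$ satisfies $(r_h-1)/h\to g$ pointwise, and
$|r_h-1|\le C|h|(1+|g|)$ for small $h$. Since
$0\le r^q-1-q(r-1)\le C(r-1)^2$, dominated convergence gives
$\E_0[r_h^q]=1+q(q-1)h^2/2+o(h^2)$, which is~\eqref{eqn:regular}.

\begin{proposition}
\label{prop:nonparametric}
Assume~\eqref{eqn:regular}, and fix $K$ with $\ell(K)>0$. Suppose that
$\E_{P_0^n}[\ell(\sqrt n|\est_n-\theta(P_0)|)]\le\delta_n$, where $\delta_n\to0$
and $\log(1/\delta_n)=o(n)$. Let $0<c<2$ and
$d_{n,h}=\sqrt n|\theta(P_h)-\theta(P_0)|$. Then
\[
\E_{P_h^n}\big[\ell(\sqrt n|\est_n-\theta(P_h)|)\big]\ge(1-o(1))\,\ell(d_{n,h}-K),
\]
uniformly over $h$ with $nh^2\le c\log(1/\delta_n)$ and $d_{n,h}\ge K$.
\end{proposition}

\begin{remark}
The corresponding results in~\cite{DR} require $c<1$. For losses of polynomial
growth, no two-point inequality based on $\rho_2$ can reach any $c>1$, because
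$B_2=0$ once $\rho\delta\ge\ell(d)$, by~\eqref{eqn:upper}. The constant $2$ is
the one familiar from Gaussian models~\cite{Bi,Le}, and it cannot be increased.
In the Gaussian location family, let $2<c'<c$, and replace the sample mean by
zero when $n\bar X_n^2\le c'\log(1/\delta_n)$. For losses of polynomial growth,
the risk at zero is eventually below $\delta_n$. At $nh^2=c\log(1/\delta_n)$, the
risk converges to that of the sample mean.
\end{remark}

\begin{proof}
Choose $q\in(1,2]$ and $b$ with $qc/2<b<1$. For large $n$, all the $h$ in
question satisfy $\rho_q(P_h^n\|P_0^n)\le\delta_n^{-b}$. Write $d=d_{n,h}$, and
use the multiplier $\ell(d-K)/\ell(K)^s$ in~\eqref{eqn:unshifted}. The infimum
there is at least $\ell(d-K)$, by the first term if $t\le K$ and by the second if
$t\ge K$. The risk is thus at least
$\ell(d-K)\{1-(\delta_n^{1-b}/\ell(K))^s\}$.
\end{proof}

\section{Discussion}

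Theorems~\ref{thm:main} and~\ref{thm:priors} determine what a risk constraint and
finitely many divergence bounds imply about a second risk. A stronger inequality
must use further information about the model. For two hypotheses and independent,
identically distributed data, Theorem~\ref{thm:achieve} limits the value of such
information to constant factors in the risks and a factor of about two in the
sample size.

Two questions remain. The extremal experiments of Theorem~\ref{thm:main} need
not be products, and outside cases such as the endpoint example we do not know
the optimal bound over $n$-fold products with a given divergence. We also do not
know whether Theorem~\ref{thm:achieve} holds with a finite constant at $N=2n$.

\section{Proofs}
\label{sec:proofs}

We prove Theorem~\ref{thm:priors} first, because it supplies the duality used for
Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:priors}}

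Let $F(x,y)=xf(y/x)$ for $x,y>0$. Define $F(x,0)$ and $F(0,y)$ as limits in the
vanishing variable, and put $F(0,0)=0$. Then
$D_f(\bar P_1\|\bar P_0)=\int F(\bar p_0,\bar p_1)$. We use the convention
$0\cdot\infty=0$.

Fix $(\alpha,\mu,\nu)$ for which every $\beta_j$ is finite. By the definition of
$\beta$,
\begin{equation}
\label{eqn:pointwise}
\beta_jy\le yL_j(v)+x(\alpha_i+\mu L_i(v))+\langle\nu,F(x,y)\rangle
\end{equation}
for all $i,j,v$ and $x,y>0$. Taking limits extends this to $x,y\ge0$. Substitute
$x=\bar p_0(z)$, $y=\bar p_1(z)$, and $v=\est(z)$. Average over $i$ and $j$ with
the weights $\pi_0(i)p_i(z)/\bar p_0(z)$ and $\pi_1(j)p_j(z)/\bar p_1(z)$, using
arbitrary weights where a denominator vanishes. Integration over $z$ then gives
\[
\langle\pi_1,\beta\rangle\le\bar R_1+\langle\pi_0,\alpha\rangle+\mu\delta+\langle\nu,D\rangle .
\]
So every value of the objective in~\eqref{eqn:dual} is a lower bound on
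$\bar R_1$.

For the converse, call a tuple $(i,j,v,x,y)$ with $x,y>0$ an \emph{atom}. For a
vector $w=(w_0,w_1,\delta',D')$ with positive coordinates, let $V(w)$ be the
infimum of $\sum_z y_zL_{j_z}(v_z)$ over finite lists of atoms, indexed by $z$,
such that
\begin{equation}
\label{eqn:lists}
\sum_{z:\,i_z=i}x_z=w_0(i),\quad
\sum_{z:\,j_z=j}y_z=w_1(j),\quad
\sum_zx_zL_{i_z}(v_z)\le\delta',\quad
\sum_zF(x_z,y_z)\le D'
\end{equation}
for all $i$ and $j$. A list feasible at $w^\star=(\pi_0,\pi_1,\delta,D)$ defines
an experiment and an estimator by
\[
P_i(z)=\frac{x_z1\{i_z=i\}}{\pi_0(i)},\qquad
P_j(z)=\frac{y_z1\{j_z=j\}}{\pi_1(j)},\qquad \est(z)=v_z .
\]
These satisfy the constraints of the theorem, and $\bar R_1$ is the cost of the
list. Hence $\inf\bar R_1\le V(w^\star)$.

Lists can be concatenated and rescaled, so $V\ge0$ is subadditive and positively
homogeneous, and therefore convex. It is finite near $w^\star$. To see this, use
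one atom for each pair $(i,j)$, with
\[
x=\frac{w_0(i)w_1(j)}{\|w_1\|_1},\qquad y=\frac{w_0(i)w_1(j)}{\|w_0\|_1},
\qquad L_i(v)<\delta/2,
\]
and recall that $f$ is continuous with $f(1)=0$. Consequently $V$ has a
subgradient $g=(-\alpha,\beta',-\mu,-\nu)$ at $w^\star$. Monotonicity in
$(\delta',D')$ gives $\mu\ge0$ and $\nu\ge0$, and homogeneity gives
$V(w^\star)=\langle g,w^\star\rangle$.

Given an atom $(i,j,v,1,r)$, let $e=(e_i,re_j,L_i(v),f(r))$, where $e_i,e_j$ are
standard basis vectors. Appending the atom to lists feasible at $w^\star$ shows
that
\[
V(w^\star)+\langle g,e\rangle\le V(w^\star+e)\le V(w^\star)+rL_j(v).
\]
Dividing by $r$ and minimizing over $i,v,r$, we obtain
$\beta'_j\le\beta_j(\alpha,\mu,\nu)$. The objective in~\eqref{eqn:dual} at this
$(\alpha,\mu,\nu)$ is therefore at least
$\langle g,w^\star\rangle=V(w^\star)\ge\inf\bar R_1$. This proves the equality
and shows that the maximum is attained.

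Finally, take any feasible list and rescale each pair $(x_z,y_z)$ by a
non-negative weight, keeping the left sides of~\eqref{eqn:lists} fixed.
Minimizing the cost over the weights is a feasible, bounded linear program with
$|I|+|J|+m+1$ equality constraints. A basic optimal solution has at most that
many non-zero weights. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

Put $T=\min\{d,\|\est-\theta_0\|\}$. Then $\|\est-\theta_0\|\ge T$ and
$\|\est-\theta_1\|\ge d-T$, with equality for the estimator
$\theta_0+T(\theta_1-\theta_0)/d$. From now on we therefore identify estimators
with statistics $T\in[0,d]$, whose risks are $R_0=\E_0[\ell(T)]$ and
$R_1=\E_1[\ell(d-T)]$.

\paragraph{Part (i).}
Let $a>0$ and $W=\ell(T)+a$, so that $\E_0[W]\le\delta+a$. We claim that
\begin{equation}
\label{eqn:change}
\E_1\left[u\!\left(\frac{W}{\rho(\delta+a)}\right)\right]\le0 .
\end{equation}
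For $q>1$, H\"older's inequality with exponents $q$ and $1/s$ gives
$\E_1[W^s]=\E_0[(p_1/p_0)W^s]\le(\rho\,\E_0[W])^s$. For $q<1$, it gives
\[
\rho^{q-1}\le\int(p_1W^s)^q(p_0W)^{1-q}\le\E_1[W^s]^q\,\E_0[W]^{1-q},
\]
so that $\E_1[W^s]\ge(\rho\,\E_0[W])^s$, where now $s<0$. For $q=1$, Jensen's
inequality gives $\E_1[\log(Wp_0/p_1)]\le\log\E_0[W]$. In each
case~\eqref{eqn:change} follows. Now evaluate the expression in braces
in~\eqref{eqn:B} at $t=T$ and take its expectation under $P_1$. The result is at
least the infimum over $t$, and by~\eqref{eqn:change} it is at most $R_1$.

\paragraph{Part (ii).}
Apply Theorem~\ref{thm:priors} with singletons $I,J$, action space $[0,d]$,
losses $\ell(t)$ and $\ell(d-t)$, and
\[
f(r)=\frac{r^q-1-q(r-1)}{q(q-1)},\qquad D=\frac{\rho^{q-1}-1}{q(q-1)} .
\]
At $q=1$, these and the following expressions are read as limits. The constraint
$D_f\le D$ is equivalent to $\rho_q\le\rho$. By part~(i), it suffices to show
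that each finite value $\beta-\alpha-\mu\delta-\nu D$ of the objective
in~\eqref{eqn:dual} is at most $B_q(\delta,\rho)$.

Taking $t=0$ and $r\to0$ in the definition of $\beta$ shows that
$\alpha+\nu/q\ge0$. Increasing $\alpha,\mu,\nu$ by $\eta>0$ does not decrease
$\beta$, so it lowers the objective by at most $\eta(1+\delta+D)$. We may thus
assume that $\mu$, $\nu$, and $a:=(\alpha+\nu/q)/\mu$ are positive. Put
$\kappa=q\mu/\nu$ and $z=\kappa(\delta+a)$. The choice
$r=(\kappa(\ell(t)+a))^{1/q}$ gives
\[
\beta\le\inf_t\Big\{\ell(d-t)+\frac\nu q\,u\big(\kappa(\ell(t)+a)\big)\Big\}.
\]
We also have
\[
\alpha+\mu\delta+\nu D
=\frac\nu q\Big(z-1+\frac{\rho^{q-1}-1}{q-1}\Big)\ge\frac\nu q\,u(\rho z),
\]
because the expression in parentheses is the tangent to the concave function
$z\mapsto u(\rho z)$ at $z=\rho^{q-1}$. Subtract the two displays and use
$u(x)-u(y)=y^su(x/y)$. The objective is then at most the infimum
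in~\eqref{eqn:B}, with this $a$ and with $\lambda=\nu(\rho z)^s/q$.

\paragraph{Part (iii).}
By Theorem~\ref{thm:priors}, we may work on four points. Let $(x_z,y_z,t_z)$ be
the two probabilities and the value of $T$ at the point $z$. These variables
range over a compact set, the risks are continuous, and the divergence is lower
semicontinuous. A minimizer therefore exists. We discard points with
$x_z=y_z=0$.

Suppose $B_q=0$. Merge the points with $y_z>0$, using the smallest of their
$t_z$, and merge the other points, using $t=0$. This increases neither risk, and
it does not increase the divergence. So two points suffice.

Suppose now that $B_q>0$. Let $(\alpha,\mu,\nu)$ attain~\eqref{eqn:dual}, and set
\begin{equation}
\label{eqn:H}
H(x,y,t)=y\ell(d-t)+x(\alpha+\mu\ell(t))+\nu F(x,y)-\beta y .
\end{equation}
By~\eqref{eqn:pointwise}, $H\ge0$. We have $\mu>0$, since otherwise
$H(1,1,d)\ge0$ would give $\beta\le\alpha$ and hence $B_q\le0$. At the minimizer,
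\[
\sum_zH(x_z,y_z,t_z)\le B_q+\alpha+\mu\delta+\nu D-\beta=0,
\]
so $H$ vanishes at each of its points. If $x_z>0$, then $\partial_xH$ vanishes
there as well. Direct calculation gives $x\,\partial_xF=(1-q)F+x-y$, and so
\begin{equation}
\label{eqn:euler}
x(\alpha+\mu\ell(t))+\nu\big((1-q)F(x,y)+x-y\big)=0
\end{equation}
at such points. If $x_z=0$, finiteness of the divergence forces $q<1$. Then
$F(0,y)=y/(1-q)$, and~\eqref{eqn:euler} still holds.

Thus the vectors $(x_z,\,y_z,\,x_z\ell(t_z),\,F(x_z,y_z),\,y_z\ell(d-t_z))\in\R^5$
satisfy two homogeneous linear equations, namely $H=0$ and~\eqref{eqn:euler}.
These are independent, since only the first involves the last coordinate and
$\mu>0$. By Carath\'eodory's theorem for cones, the sum of the vectors is a
non-negative combination of at most three of them. Rescaling those points
accordingly gives an experiment with the same risks and divergence.

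To see that three points may be needed, take $d=1$,
$\ell(t)=\max\{t,3t-1\}/2$, $q=1/2$, $\rho=25/16$, and $\delta=7/40$. The
divergence constraint is $A:=\int\sqrt{p_0p_1}\ge4/5$. By the
arithmetic--geometric mean inequality,
\[
\min_t\{x\ell(t)+y\ell(1-t)\}=\min\Big\{x,\,y,\,\frac{x+y}4\Big\}
\ge\frac34\sqrt{xy}-\frac{x+y}8,
\]
and for $(x,y)\ne(0,0)$ equality requires $y/x\in\{1/9,1,9\}$. Hence
$R_0+R_1\ge(3A-1)/4\ge7/20$. The distributions $(9,10,1)/20$ and $(1,10,9)/20$,
with $T=(0,\frac12,1)$, have $A=4/5$ and $R_0=R_1=7/40$. Every minimizer must
therefore have $A=4/5$ and likelihood ratios in $\{1/9,1,9\}$. A two-point
experiment with such ratios has $A\in\{3/5,1\}$, so it is not a minimizer. \qed

\subsection{Proof of Corollary~\ref{cor:general}}

Let $\varphi=\min\{1,\ell(T)/\Delta\}$. Then $\ell(d-T)\ge\Delta(1-\varphi)$, and
$x:=\E_0[\varphi]\le\delta/\Delta<1/\rho$. The variance of $\varphi$ under $P_0$
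is at most $x(1-x)$, so Cauchy--Schwarz gives
\[
\E_1[\varphi]\le y(x):=x+\sqrt{(\rho-1)x(1-x)} .
\]
The function $y$ is concave with $y(1/\rho)=y(1)=1$, so it is non-decreasing on
$[0,1/\rho]$. Thus $R_1\ge\Delta(1-y(\delta/\Delta))$, and
Theorem~\ref{thm:main}(ii) gives the first inequality. The second follows from
$\delta+\sqrt{(\rho-1)\delta(\Delta-\delta)}\le\sqrt{\rho\delta\Delta}$ and
$\Delta-\sqrt{\rho\delta\Delta}>(\sqrt\Delta-\sqrt{\rho\delta})^2$.

If $\Delta=\ell(d)$, take $P_0=\Ber(\delta/\Delta)$,
$P_1=\Ber(y(\delta/\Delta))$, and $T=dZ$, where $Z$ is the observation. Then
$\rho_2=\rho$, $R_0=\delta$, and $R_1=\Delta(1-y(\delta/\Delta))$. \qed

\subsection{Proof of Corollary~\ref{cor:convex}}

Letting $a\to0$ in~\eqref{eqn:change} gives $\E_1[\ell(T)^s]\le(\rho\delta)^s$.
Since $\ell^s$ is convex, Jensen's inequality yields
$\E_1[T]\le\ell^{-1}(\rho\delta)$. The function $\ell=(\ell^s)^{1/s}$ is convex
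too, so $R_1\ge\ell(d-\E_1[T])\ge\ell([d-\ell^{-1}(\rho\delta)]_+)$. By
Theorem~\ref{thm:main}(ii), the same lower bound holds for $B_q$. The reverse
inequality is~\eqref{eqn:upper}. \qed

\subsection{Proof of Corollary~\ref{cor:power}}

By scaling, we may take $d=1$.

\paragraph{Part (i).}
Start from a minimizer on finitely many points. If $k\le1$, replace both the
observation and the estimate by a bit that equals $1$ with probability $T^k$.
This preserves $R_0$ and does not increase the divergence. It does not increase
$R_1$, because $1-t^k\le(1-t)^k$.

Let $k>1$. We treated the case $B_q=0$ in Section~\ref{sec:proof-main}, so assume
$B_q>0$ and take $H$ from~\eqref{eqn:H}. With $\gamma=1/(k-1)$,
\[
h(r):=\min_tH(1,r,t)
=r\big(1+(r/\mu)^\gamma\big)^{-1/\gamma}+\alpha+\nu f(r)-\beta r\ \ge\ 0 .
\]
Each likelihood ratio $y_z/x_z$ of the minimizer is a zero of $h$, where we call
$\infty$ a zero if $h(r)/r\to0$ as $r\to\infty$. Differentiation gives
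\[
h''(r)=r^{q-2}(\nu-\psi(r)),\qquad
\psi(r)=(1+\gamma)\mu^{-\gamma}\,r^{\gamma+1-q}\big(1+(r/\mu)^\gamma\big)^{-2-1/\gamma}.
\]
Since $\log\psi$ is strictly concave in $\log r$, the set $\{h''<0\}$ is an
interval, and $h''$ has at most two zeros.

Suppose $h$ had three zeros $r_1<r_2<r_3$ in $[0,\infty]$. It cannot be convex on
$(r_1,r_2)$ or on $(r_2,r_3)$, because it would then vanish on that interval. So
$h''$ is negative somewhere in each interval, and hence at $r_2$. This is
impossible, as $r_2$ minimizes $h$. The likelihood ratio therefore takes at most
two values. Merge points with the same ratio, and replace their estimates by the
weighted average. The divergence is unchanged, and by convexity of $\ell$ neither
risk increases.

\paragraph{Part (ii).}
By~\eqref{eqn:upper}, $B_q\le(1-\tau)^k$. Denote the left side
of~\eqref{eqn:condition} by $S$, so that $S=(1-\tau)^k+(1-\tau)^{k-1}\tau/s$.

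Suppose $S\le1$. If $ks\ge1$, Corollary~\ref{cor:convex} gives equality.
Otherwise, let $c=(1-\tau)^{k-1}\tau^{1-ks}/s$ and $G(t)=(1-t)^k+ct^{ks}$. Then
\[
G'(t)=kt^{ks-1}\big\{cs-(1-t)^{k-1}t^{1-ks}\big\},\qquad G'(\tau)=0 .
\]
The function $(1-t)^{k-1}t^{1-ks}$ is strictly unimodal and vanishes at $0$ and
$1$. So $G$ has at most two critical points in $(0,1)$. It increases strictly
before the first, decreases between them, and increases after the last. Since
$G(\tau)=S\le1=G(0)$, the point $\tau$ is the second critical point and minimizes
$G$ on $[0,1]$. Now~\eqref{eqn:unshifted} gives
$B_q\ge G(\tau)-c\tau^{ks}=(1-\tau)^k$.

Suppose $S>1$. For small $\eta>0$, let $P_1=\Ber(1-\eta)$ and $P_0=\Ber(x)$, where
\[
(1-\eta)^qx^{1-q}+\eta^q(1-x)^{1-q}=\rho^{q-1}.
\]
As $q>1$, the implicit function theorem gives a solution
$x=\rho^{-1}(1-\eta/s+o(\eta))$. Let $T=tZ$, where $Z$ is the observation and
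$t=(\delta/x)^{1/k}=\tau(1+\eta/(ks)+o(\eta))$. Then $R_0=\delta$, and
\[
R_1=\eta+(1-\eta)(1-t)^k=(1-\tau)^k+\eta(1-S)+o(\eta),
\]
which is less than $(1-\tau)^k$ for small $\eta$.

\paragraph{Part (iii).}
By Cauchy--Schwarz,
\[
\rho^{-1/2}\le\int T\sqrt{p_0p_1}+\int(1-T)\sqrt{p_0p_1}\le\sqrt{R_0}+\sqrt{R_1},
\]
which gives the lower bound. For attainment, suppose first that
$b:=\rho^{-1/2}-\sqrt\delta>0$. Because $\sqrt\delta+b<1$, the equation
$\sqrt\delta\,w+b/w=1$ has roots $0<w_-<1<w_+$. Let $w$ take these two values
under $P_0$, with probabilities chosen so that $\E_0[w^2]=1$, and put
$dP_1=w^2dP_0$. Then
$\int\sqrt{p_0p_1}=\E_0[w]=\E_0[\sqrt\delta\,w^2+b]=\rho^{-1/2}$. The estimator
$T=\sqrt\delta\,w$ satisfies $1-T=b/w$, so $R_0=\delta$ and $R_1=b^2$. The case
$b\le0$ follows because $B_{1/2}$ is non-negative and non-increasing in $\delta$.
\qed

\subsection{Proof of Theorem~\ref{thm:achieve}}

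For $0<\kappa<\infty$, define
\[
M(\kappa)=\inf_{0\le t\le d}\max\Big\{\frac{\ell(t)}\delta,\ \frac{\kappa\,\ell(d-t)}\varepsilon\Big\}.
\]
The function $M$ is finite and non-decreasing, and $M(\kappa)/\kappa$ is
non-increasing. If $M(1)=0$, a constant estimator has risks at most $\delta$ and
$\varepsilon$. We may therefore assume that $M$ is positive everywhere. Let
$c=N/(2n)>1$, and let $K\in[0,\infty]$ be the likelihood ratio of $P_1^N$ to
$P_0^N$, raised to the power $1/c$. We first show that for every $\kappa$,
\begin{equation}
\label{eqn:tails}
P_0^N(K\ge\kappa)\le\Big(\frac4{M(\kappa)}\Big)^c
\qquad\text{and}\qquad
P_1^N(K\le\kappa)\le\Big(\frac{4\kappa}{M(\kappa)}\Big)^c .
\end{equation}

Put $x=1/M(\kappa)$ and $y=\kappa/M(\kappa)$, so that $\kappa=y/x$. If $x\ge1$,
the first bound is trivial and $P_1^N(K\le\kappa)\le\kappa^c\le y^c$. If $y\ge1$,
the second is trivial and $P_0^N(K\ge\kappa)\le\kappa^{-c}\le x^c$. Otherwise,
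following~\cite{KPJ}, choose $q\in(0,1)$ so that $x^{1-q}=y^q$. Write
$A=\int p_1^qp_0^{1-q}$.

Fix $\eta>0$. By~\eqref{eqn:not-excluded} and Theorem~\ref{thm:main}(ii), there is
an experiment $(Q_0,Q_1)$ with $\int dQ_1^q\,dQ_0^{1-q}\ge A^n$, and an estimator
$T'$ in it with risks at most $\delta$ and $(1+\eta)\varepsilon$. Let
$E=\{\ell(T')\ge\delta/x\}$. By the definition of $M$, we have
$\ell(d-T')\ge\varepsilon/y$ outside $E$. Markov's inequality gives $Q_0(E)\le x$
and $1-Q_1(E)\le(1+\eta)y$. Apply H\"older's inequality on $E$ and on its
complement, and let $\eta\to0$, to obtain $A^n\le x^{1-q}+y^q$. By the choice of
$q$, it follows that $A^N\le(4x^{1-q}y^q)^c$. Therefore
\[
P_0^N(K\ge\kappa)\le\kappa^{-cq}A^N\le(4x)^c,
\qquad
P_1^N(K\le\kappa)\le\kappa^{c(1-q)}A^N\le(4y)^c,
\]
which proves~\eqref{eqn:tails}.

We now define the estimator. For $j\in\mathbb Z$, let $\kappa_j=(10/9)^j$, and
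choose $t_j$ attaining the infimum $M(\kappa_j)$ within a factor of $10/9$. Set
$T=t_j$ when $\kappa_j\le K<\kappa_{j+1}$, set $T=0$ when $K=0$, and set $T=d$ when
$K=\infty$. The last two cases contribute nothing to either risk. Since
$(10/9)^2<5/4$, on the event $\{0<K<\infty\}$ we have
\[
\ell(T)\le\tfrac54\,\delta\,M(K)
\qquad\text{and}\qquad
\ell(d-T)\le\tfrac54\,\varepsilon\,M(K)/K .
\]
For $w>0$, the set $\{\kappa:M(\kappa)>w\}$ is an upper interval of $(0,\infty)$.
Apply~\eqref{eqn:tails} at points of this set decreasing to its left endpoint, or
at the endpoint if it belongs to the set. This shows that $K$ lies in the set with
$P_0^N$-probability at most $(4/w)^c$. In the same way, $K$ lies in the lower
interval $\{\kappa:M(\kappa)/\kappa>w\}$ with $P_1^N$-probability at most
$(4/w)^c$. Both risk bounds now follow from
\[
\frac54\int_0^\infty\min\{1,(4/w)^c\}\,dw=\frac{5c}{c-1}=\frac{5N}{N-2n}.
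\]

For the last assertion, let $P_i=\mathsf N(i,1)$, $\theta_i=i$,
$\ell(t)=1\{t\ge1/2\}$, and $\delta=\varepsilon=e^{-n/4}$. Here
$\rho_q(P_1\|P_0)^n=e^{qn/2}$. For $q\ge1/2$, we have $e^{qn/2}\delta\ge1$, so
$B_q=0$ by~\eqref{eqn:upper}. For $q<1/2$, the experiment $Q_0=\Ber(0)$,
$Q_1=\Ber(1-\varepsilon)$ has
$\rho_q(Q_1\|Q_0)=\varepsilon^{-q/(1-q)}\le e^{qn/2}$, and reporting the
observation gives risks $0$ and $\varepsilon$. Thus
$B_q(\delta,e^{qn/2})\le\varepsilon$ for all $q>0$.

On the other hand, $\ell(t)+\ell(1-t)\ge1$. By the Neyman--Pearson lemma, the two
risks of any estimator based on $N$ observations sum to at least
$2\Phi(-\sqrt N/2)$, where $\Phi$ is the standard normal distribution function.
For $N\le(2-\eta)n$, this is at least $\exp(-n/4+\eta n/8-o(n))$, which for large
$n$ exceeds any constant multiple of $\delta+\varepsilon$. \qed

\end{document}
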